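\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newcommand{\val}{\operatorname{val}}
\newcommand{\NP}{\ensuremath{\mathsf{NP}}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}_3}

\title{Under Commitment, Two Failures Make Every Non-Matroid Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In recoverable robust optimization with commitment, an adversary deletes up to $k$ elements, the surviving part of the initial solution must be kept, and up to $\ell$ elements may be added. Matroids are known to be tractable for $k\le\ell$. For $k=1$, so are some other structures, such as interval scheduling. We ask which structures remain tractable when several elements may fail, and show that only matroids do. For \emph{every} independence system $\cN$ that is not a matroid, and all fixed $k\ge2$ and $\ell\ge1$, the problem is strongly \NP-hard on direct sums of parallel extensions of $\cN$, where the nominal problem is trivial. For $2\le k\le\ell$, this gives a dichotomy for all classes closed under these two operations. If the budgets are part of the input, a second dichotomy needs no parallel elements. Both bounds on $k$ are necessary: for $k=1$ all these direct sums are tractable, and for every $k>\ell\ge1$ even graphic matroids are hard. In particular, we determine the complexity of robust interval scheduling and of the robust matroid problem for every fixed pair $(k,\ell)$.
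\end{abstract}

\section{Introduction}

Recoverable robustness~\cite{LLMS} allows a limited repair of a solution once the uncertain data are known. In a reservation system, however, a repair must not cancel the reservations of other customers. To capture this, Hommelsheim, Megow, Muluk and Peis~\cite{HMMP} introduced a model in which the repair may only add elements.

\paragraph{Recoverable Robust Optimization with Commitment.}
Let $(E,\cF)$ be an \emph{independence system}, that is, $\cF\subseteq2^E$ is non-empty and closed under taking subsets. Let $w\colon E\to\mathbb{Q}_{\ge0}$. The problem $(k,\ell)$-RP asks for a \emph{first-stage solution} $S\in\cF$ that maximizes
\[
\val(S)=\min_{\substack{F\subseteq E\\ |F|\le k}}\ \ \max_{\substack{R\subseteq E\setminus F,\ |R|\le\ell\\ (S\setminus F)\cup R\in\cF}} w\big((S\setminus F)\cup R\big).
\]
Here $F$ is the \emph{interdiction} and $R$ is the \emph{recourse}. The \emph{nominal} problem is to maximize $w(S)$ over $\cF$.

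It is shown in~\cite{HMMP} that, for $k\le\ell$, every maximum-weight basis of a matroid is an optimal first-stage solution. It is also shown that on every non-matroid a nominal optimum can fail to be robustly optimal. This characterizes the structures on which robustness can be \emph{ignored}, but not those on which it can be \emph{achieved efficiently}. Indeed, the same paper solves $(1,\ell)$-RP for interval scheduling in polynomial time for every fixed $\ell$, while bipartite matching is \NP-hard already for $k=\ell=1$. One might therefore expect a varied landscape of tractable classes. This leads to our question.

\begin{quote}
\emph{Apart from matroids, which structures admit an efficient algorithm when more than one element may fail?}
\end{quote}

As an example of what changes with a second failure, consider two unrelated bookings. The first is worth $10$ and has a backup worth $7$. The second is worth $9$ and has a backup worth $5$. If both are cancelled and only one backup may be added, we lose $\min\{3+9,\,10+4\}=12$. In general, let booking $i$ be worth $\lambda-p_i$, and let its backup be worth $q_i$ less, where $p_i<q_i$. Then the loss is at most $\lambda$ if and only if $q_1\le p_2$ or $q_2\le p_1$, that is, if and only if the open intervals $(p_1,q_1)$ and $(p_2,q_2)$ are disjoint. Thus the weights alone impose a scheduling constraint on parts of the instance that share no resource. We show that every non-matroid offers a choice between two such intervals, and that this choice makes the problem hard.

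\subsection{Our Contribution}

For an independence system $\cN$, let $\langle\cN\rangle$ be the class of all direct sums of parallel extensions of $\cN$. In terms of reservations, there are many independent resources, all governed by the rule $\cN$, and several customers may make the same request. For fixed $\cN$, the nominal problem on $\langle\cN\rangle$ is solved by enumeration within each summand. Table~\ref{tab:results} gives an overview for fixed budgets.

\begin{table}[ht]
\centering
\begin{tabular}{l|ccc}
\toprule
 & $k=1$ & $2\le k\le\ell$ & $k>\ell$\\
\midrule
$\langle\cN\rangle$, for any non-matroid $\cN$ & Polynomial & \NP-hard & \NP-hard\\
Interval scheduling & Polynomial~\cite{HMMP} & \NP-hard & \NP-hard\\
Matroids & Polynomial~\cite{HMMP} & Polynomial~\cite{HMMP} & \NP-hard\\
\bottomrule
\end{tabular}
\caption{The complexity of $(k,\ell)$-RP for fixed $k,\ell\ge1$. Entries without a citation are proved here. If $k=0$ or $\ell=0$, the problem reduces to the nominal one.}
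\label{tab:results}
\end{table}

\paragraph{Non-Matroids with Two Failures.}
Our main result, Theorem~\ref{thm:main}, states that $(k,\ell)$-RP is strongly \NP-hard on $\langle\cN\rangle$ for every non-matroid $\cN$ and all fixed $k\ge2$, $\ell\ge1$. Hence, for $2\le k\le\ell$, a class closed under direct sums and parallel extensions is either solved by the greedy algorithm or \NP-hard. Hardness persists however large the fixed recourse budget is. As a special case, robust interval scheduling is hard for every $k\ge2$ and $\ell\ge1$, even for intervals of equal length. Its complexity for $k\ge 2$ was left open in~\cite{HMMP}.

\paragraph{Non-Matroids without Parallel Elements.}
The positive result for matroids also holds when $k=\ell$ is part of the input. In this regime we prove the same dichotomy for all classes closed under direct sums and contractions. The problem is then \NP-hard already for matchings, and for stable sets, in disjoint unions of paths with at most three edges.

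\paragraph{A Single Failure.}
For $k=1$ we give a polynomial-time algorithm for direct sums of arbitrary systems of bounded rank, even if $\ell$ is part of the input. So the bound $k\ge2$ in the main theorem is tight for every $\cN$.

\paragraph{Robust Matroid.}
For every fixed $k>\ell\ge1$, the problem is \NP-hard on graphic matroids with weights in $\{1,2,3\}$. So the dichotomy does not extend beyond $k\le\ell$. The same construction shows that the bounded-regret matroid problem is \NP-hard. Both questions were posed in~\cite{HMMP}.

\subsection{Further Related Work}

The closest work is~\cite{HMMP}. Its hardness results concern two specific problems, bipartite matching and weighted bipartite stable set, and they encode a formula in the graph. In our reductions for non-matroids, all components have constant size and the instance is encoded in the weights. M\"unch, Raach and de Vries~\cite{MRV} study commitment for submodular objectives under a cardinality constraint. They obtain an exact algorithm for $\mathrm{M}^\natural$-concave functions, and approximation algorithms otherwise. Gr\"une and Wulf~\cite{GW} prove general hardness theorems for recoverable robustness without commitment, starting from nominal problems that are already \NP-hard. In fault-tolerant matroid bases~\cite{BFGM,KNS}, redundant elements are bought in advance and there is no recourse.

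Embedding one small obstruction into an arbitrary non-matroid is a known technique in the theory of congestion games~\cite{ARV,FGHPZ}. It is also how non-matroids are treated in~\cite{HMMP}, and our Lemma~\ref{lem:obstruction} is a variant of the lemma used there. The intermediate problem in our main reduction is a relative of the job interval selection problem~\cite{Spieksma}. The algorithm for $k=1$ combines the idea of guessing the regret and the universal backups~\cite{HMMP} with a one-dimensional form of the proximity argument of Eisenbrand and Weismantel~\cite{EW}.

\section{Preliminaries}

We write $X+e$ for $X\cup\{e\}$ and $X-e$ for $X\setminus\{e\}$. The members of $\cF$ are \emph{feasible}, the \emph{rank} is the largest size of a feasible set, and a \emph{circuit} is a minimal infeasible set. A system is a matroid if and only if $(C_1\cup C_2)-a$ is infeasible for all distinct circuits $C_1,C_2$ and all $a\in C_1\cap C_2$; see~\cite{Oxley}. General systems are given by a feasibility oracle. In our reductions this oracle runs in polynomial time.

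A \emph{parallel extension} replaces each element by one or more \emph{copies}. A set of copies is feasible if it contains at most one copy of each element and the corresponding elements form a feasible set. The \emph{direct sum} of systems on disjoint ground sets, called \emph{blocks}, consists of the sets that are feasible in every block. The \emph{contraction} of a feasible set $K$ is the system on $E\setminus K$ in which $X$ is feasible if $X\cup K\in\cF$. We denote by $\cP$ the non-matroid on $\{a,b,c\}$ whose maximal feasible sets are $\{a\}$ and $\{b,c\}$.

The \emph{deficit} of a feasible set is the nominal optimum minus its weight. In a direct sum, the deficit is the sum of the deficits in the blocks, and each of these is non-negative. The \emph{worst-case deficit} of $S$ is the nominal optimum minus $\val(S)$.

\begin{lemma}\label{lem:obstruction}
Every non-matroid has a set $K$ and distinct elements $a,b,c\notin K$ such that $K+a$ and $K+b+c$ are feasible, while $K+a+b$ and $K+a+c$ are not.
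\end{lemma}
\begin{proof}
Choose distinct circuits $C_1,C_2$ and $a\in C_1\cap C_2$ with $(C_1\cup C_2)-a$ feasible and $|C_1\cup C_2|$ minimum. Pick $b\in C_1\setminus C_2$ and $c\in C_2\setminus C_1$, and let $K=(C_1\cup C_2)\setminus\{a,b,c\}$. Then $K+b+c$ is feasible, $C_1\subseteq K+a+b$, and $C_2\subseteq K+a+c$. Suppose that $K+a$ contains a circuit $C_3$. Then $a\in C_3$ and $C_3\ne C_1$. Moreover, $(C_1\cup C_3)-a\subseteq K+b$ is feasible and $c\notin C_1\cup C_3$. This contradicts minimality.
\end{proof}

\begin{observation}\label{obs:zero}
Removing the set $E_0$ of elements of weight zero does not change the optimal value of $(k,\ell)$-RP. If $S$ is optimal, then $S\setminus E_0$ is optimal for the smaller instance.
\end{observation}

Indeed, every recourse for $S$ is also a recourse for $S\setminus E_0$ and gives the same weight. For a first-stage solution that avoids $E_0$, deleting or adding elements of $E_0$ has no effect.

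Finally, the case $\ell=0$ is covered by the threshold technique of Bertsimas and Sim~\cite{BS}. In this case $\val(S)$ is $w(S)$ minus the $k$ largest weights in $S$. This equals the maximum of $\sum_{e\in S}\min\{w(e),t\}-kt$ over $t\in\{0\}\cup\{w(e)\mid e\in E\}$. Hence it suffices to solve $|E|+1$ nominal problems.

\section{Non-Matroids with Two Failures}\label{sec:main}

In this section we prove the following main result.

\begin{theorem}\label{thm:main}
Let $\cN$ be an independence system that is not a matroid, and fix $k\ge2$ and $\ell\ge1$. Then $(k,\ell)$-RP on $\langle\cN\rangle$ is strongly \NP-hard, even if each element of $\cN$ has at most three copies in each block.
\end{theorem}

\subsection{Proof Roadmap}

Fix $K,a,b,c$ in $\cN$ as in Lemma~\ref{lem:obstruction}. By Observation~\ref{obs:zero}, we may specify a block by listing up to three positive weights for each element of $K\cup\{a,b,c\}$, one per copy. Empty lists are allowed.

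It suffices to treat $k=2$. Given an instance of $(2,\ell)$-RP, add $k-2$ blocks, each consisting of one copy of $b$ whose weight exceeds the total weight of the given instance. The adversary can delete all new elements, so the optimum of $(k,\ell)$-RP is at most the old optimum. If we put all new elements into the first-stage solution, then either one of them survives or at most two old elements are deleted. So the two optima are equal.

For $k=2$ we reduce from \textsc{Vertex Cover}~\cite{Karp}, using three kinds of blocks. A \emph{job block} has two nearly optimal configurations, $K+a$ and $K+b+c$, and each represents an interval as in the introduction. A \emph{sink block} has an optimal configuration to which it is unsafe to commit, so it must be completed in the second stage. With $\ell-1$ sinks, only one addition remains for the rest of the instance. Finally, two \emph{floor blocks} ensure a deficit of $\lambda$ in some scenario, which makes the small weight differences in the job blocks count.

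\subsection{Two-Track Scheduling}

Let $G$ be a graph with $n$ vertices, $m$ edges and no isolated vertices, and let $0\le\tau\le n$ be the bound on the size of a vertex cover. Set
\[
\mu=\tau+1,\qquad L=(n+2m)\mu,\qquad \lambda=20L.
\]
There is a \emph{job} for every vertex $v$ and for every pair $(v,e)$ with $v\in e$. Each job has an \emph{early} and a \emph{late} open interval. To define them, divide each of $(L,2L)$ and $(4L,5L)$ into $n+2m$ open \emph{slots} of length $\mu$.
\begin{itemize}
\item The early intervals of the jobs $(v,e)$ are distinct slots of $(L,2L)$, and jobs with the same vertex $v$ get consecutive slots. The early interval of $v$ is the smallest open interval containing these slots.
\item Every vertex and every edge gets its own slot of $(4L,5L)$. The late interval of $v$ is the slot of $v$, and the late interval of $(v,e)$ is the slot of $e$.
\end{itemize}
A \emph{schedule} selects one interval per job so that the intervals selected for distinct jobs are disjoint. Its \emph{cost} is the number of vertex jobs that are late.

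\begin{lemma}\label{lem:tracks}
There is a schedule of cost at most $\tau$ if and only if $G$ has a vertex cover of size at most $\tau$.
\end{lemma}
\begin{proof}
If both ends of an edge $e=uv$ are early, then $(u,e)$ and $(v,e)$ must both be late, and they overlap. So the late vertices of a schedule form a vertex cover. Conversely, let $U$ be a vertex cover. Make $v$ late and all jobs $(v,e)$ early if $v\in U$, and do the opposite if $v\notin U$. This is a schedule of cost $|U|$.
\end{proof}

\subsection{The Reduction}

The instance has one job block per job, $\ell-1$ sink blocks, and two floor blocks. Consider a job with early interval $(p,q)$ and late interval $(p',q')$. Let $\varepsilon=1$ if it is a vertex job and $\varepsilon=0$ otherwise. The weights of the copies are as follows.

\begin{center}
\begin{tabular}{l|cccc}
\toprule
 & each element of $K$ & $a$ & $b$ & $c$\\
\midrule
job block & $\lambda,\ \lambda$ & $\lambda-p,\ \ \lambda-p-q$ & $\lambda-p',\ \ \lambda-p'-q'$ & $p'-p-\varepsilon$\\
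sink block & $3\lambda,\ 3\lambda,\ 3\lambda$ & $2\lambda$ & $2\lambda,\ 2\lambda$ & $\lambda,\ \lambda$\\
floor block & -- & -- & $\lambda,\ \lambda$ & --\\
\bottomrule
\end{tabular}
\end{center}

All weights are positive integers of polynomial size. Every element outside the sinks has weight at most $\lambda$. In a job block, $c$ has weight between $2L$ and $4L$.

In a job block, an \emph{early set} consists of one copy of each element of $K$ and the heavier copy of $a$. A \emph{late set} consists of one copy of each element of $K$, the heavier copy of $b$, and $c$. These sets \emph{select} the early and the late interval, respectively. Their \emph{key} is the heavier copy of $a$ and of $b$, respectively.

\begin{lemma}\label{lem:blocks}
The blocks have the following properties.
\begin{enumerate}
\item[(a)] In a job block, early sets have deficit $0$, late sets have deficit $\varepsilon$, and all other feasible sets have deficit at least $\mu$.
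\item[(b)] Let an early or late set select the interval $(s,t)$. Deleting its key lowers its weight by $\lambda-s$. One addition can reduce this loss to $t$, but no further.
\item[(c)] In a sink, the sets consisting of one copy of each element of $K+b+c$ have deficit $0$. All other feasible sets have deficit at least $\lambda$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) An early set has weight $W=|K|\lambda+\lambda-p$, and a late set has weight $W-\varepsilon$. A feasible set that contains no copy of some element of $K$ has weight at most $(|K|-1)\lambda+2(\lambda-p)=W-p\le W-L$. Any other feasible set arises from an early or late set by omitting the key or $c$, or by replacing the key with its lighter copy. Each of these changes costs at least $L\ge\mu$.

(b) The key has weight $\lambda-s$, and its lighter copy has weight $\lambda-s-t$. For a late set, this copy is the only element that can be added, because $K+a+c$ is infeasible. For an early set, we could also add $c$ or a copy of $b$. These have weight at most $16L\le\lambda-p-q$.

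(c) The stated sets have weight $W=3\lambda|K|+3\lambda$. A feasible set that contains no copy of some element of $K$ has weight at most $3\lambda(|K|-1)+5\lambda=W-\lambda$. In every other feasible set, the copies of $a,b,c$ contribute at most $2\lambda$.
\end{proof}

\begin{lemma}\label{lem:complete}
If there is a schedule of cost at most $\tau$, then some first-stage solution has worst-case deficit at most $\lambda+\tau$.
\end{lemma}
\begin{proof}
Let $S$ consist of an early or late set in each job block according to the schedule, one element in each floor block, and one copy of each element of $K+b$ in each sink. Adding a copy of $c$ to every sink takes $\ell-1$ additions and gives a set of deficit at most $\tau$. We show that, for every $F$ with $|F|\le2$, some recourse loses at most $\lambda$ relative to this set. Unless stated otherwise, the recourse adds a copy of $c$ to every sink.

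If $F$ consists of both copies of $c$ in a sink, we add nothing to that sink. If $F$ consists of both copies of $b$ in a sink, we add $a$ to that sink instead of $c$. In both cases we lose $\lambda$. From now on we may assume that every sink has a surviving copy of $c$, and that every deleted element of $S$ in a sink has a surviving copy of equal weight. Three cases remain.

\emph{Case 1: $F\cap S$ has two elements in sinks.} We replace both by copies and add $c$ to all sinks but one. This takes $\ell$ additions and loses $\lambda$.

\emph{Case 2: $F\cap S$ has at most one element in sinks and at most one elsewhere.} We replace the former by a copy and give up the latter. This loses at most $\lambda$.

\emph{Case 3: $F\cap S$ has two elements outside the sinks.} Then $F\subseteq S$, and we have one spare addition. If one of the two elements has a copy of equal weight, we replace it and give up the other. Otherwise, each of them is a key or the element $c$ of a late set. If both are elements $c$, we lose at most $8L$. If exactly one is a key, we replace it by its lighter copy and lose at most $5L+4L$. If both are keys, they belong to distinct jobs, whose selected intervals $(s_1,t_1)$ and $(s_2,t_2)$ are disjoint, say with $t_1\le s_2$. We replace the first key and give up the second. By Lemma~\ref{lem:blocks}(b), this loses $t_1+\lambda-s_2\le\lambda$.
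\end{proof}

\begin{lemma}\label{lem:sound}
If some first-stage solution $S$ has worst-case deficit at most $\lambda+\tau$, then there is a schedule of cost at most $\tau$.
\end{lemma}
\begin{proof}
Note that $\lambda+\tau<\lambda+\mu<2\lambda$. For each interdiction, fix a best recourse, and call a block \emph{served} if this recourse adds an element to it.

First, $S$ has deficit at least $\lambda$ in every sink. Otherwise, by Lemma~\ref{lem:blocks}(c), $S$ contains copies of all elements of $K+b+c$ in some sink. If the adversary deletes both copies of $b$ there, then nothing can be added to this sink, because $K+a+c$ is infeasible. This leaves a deficit of $2\lambda$, a contradiction. Consequently, under any interdiction, an unserved sink has deficit at least $\lambda$.

Next, let the adversary delete the at most two elements of $S$ in the floor blocks. Each of the $\ell+1$ sink and floor blocks now has deficit at least $\lambda$ unless it is served. At least one of them is unserved, and two cannot be. So all $\ell$ additions go to these blocks, and the job blocks remain as they are in $S$. Hence the job blocks of $S$ have total deficit at most $\tau<\mu$. By Lemma~\ref{lem:blocks}(a), $S$ is an early or late set in every job block, and at most $\tau$ vertex jobs are late.

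Finally, suppose that the intervals $(s_1,t_1)$ and $(s_2,t_2)$ selected for two distinct jobs intersect. All endpoints are multiples of $\mu$, so $t_1\ge s_2+\mu$ and $t_2\ge s_1+\mu$. Let the adversary delete the two keys. We apply Lemma~\ref{lem:blocks}(b).
\begin{itemize}
\item If all sinks are served, the two job blocks receive at most one addition in total. Say the second receives none. Their deficit is at least $t_1+\lambda-s_2\ge\lambda+\mu$.
\item If exactly one sink is unserved, the two job blocks receive at most two additions in total. So one of them receives at most one, and its deficit is at least $L\ge\mu$. Together with the unserved sink, the deficit is at least $\lambda+\mu$.
\item If at least two sinks are unserved, the deficit is at least $2\lambda$.
\end{itemize}
Each case is a contradiction. So the selected intervals form a schedule of cost at most $\tau$.
\end{proof}

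The nominal optimum of the instance is easy to compute. Hence Lemmas~\ref{lem:tracks}, \ref{lem:complete} and~\ref{lem:sound} prove Theorem~\ref{thm:main}. For fixed budgets, $\val(S)$ can be computed by enumeration, so the hardness applies both to the optimal value and to finding an optimal solution.

\subsection{Consequences}

By~\cite[Section~3]{HMMP}, every maximum-weight basis of a matroid is an optimal first-stage solution if $k\le\ell$. Together with Theorem~\ref{thm:main}, this answers our question.

\begin{corollary}\label{cor:dichotomy}
Fix $2\le k\le\ell$, and let $\cC$ be a class of independence systems closed under direct sums and parallel extensions. If all members of $\cC$ are matroids, the greedy algorithm solves $(k,\ell)$-RP on $\cC$. Otherwise, $(k,\ell)$-RP on $\cC$ is strongly \NP-hard.
\end{corollary}

For $\cN=\cP$ we have $K=\emptyset$, and each block of the reduction has at most five elements. The system $\cP$ is realized by the intervals $b=[0,2)$, $a=[1,3)$, $c=[2,4)$. It is also realized by the matchings of a path with edges $b,a,c$. Copies correspond to identical intervals and to parallel edges, respectively. This gives the hardness statements in the next corollary. The positive part follows from~\cite[Section~4]{HMMP} for $k=1$, and from the remark on $\ell=0$ in the preliminaries.

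\begin{corollary}
For fixed $k,\ell$, the problem $(k,\ell)$-\textsc{Robust Interval Scheduling} is polynomial-time solvable if $k\le1$ or $\ell=0$. In all other cases it is strongly \NP-hard, even if all intervals have equal length and every component of the interval graph has at most five vertices. In these cases, robust matching is strongly \NP-hard in bipartite multigraphs whose components have at most four vertices.
\end{corollary}

\section{Non-Matroids without Parallel Elements}

Some natural classes, such as the stable sets of forests, are not closed under parallel extensions. We now show that parallel elements are not needed if the budgets are part of the input.

\begin{theorem}\label{thm:pure}
Let $\cC$ be a class of independence systems closed under direct sums and contractions, and let $k=\ell$ be part of the input. If all members of $\cC$ are matroids, the greedy algorithm finds an optimal first-stage solution. Otherwise, finding one is \NP-hard. In particular, it is \NP-hard for direct sums of copies of $\cP$.
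\end{theorem}
\begin{proof}
The first statement is again from~\cite{HMMP}. If $\cC$ contains a non-matroid, contract the set $K$ of Lemma~\ref{lem:obstruction} and give weight zero to all elements other than $a,b,c$. By Observation~\ref{obs:zero}, it remains to prove the last statement.

We reduce from the following problem: given positive integers $u_1,\dots,u_h$ with sum $\sigma$, is there a subset with sum $\sigma/3$? It is \NP-hard. Indeed, append $3T$ and $7T$ to an instance of \textsc{Partition}~\cite{Karp} with sum $2T$. A subset with sum $4T$ must then consist of $3T$ and original numbers with sum $T$.

Set $m=h+6$, $D=\sigma+1$, $M=5mD$ and $k=\ell=2m$. We take $4m-2$ copies of $\cP$, and give block $i$ a \emph{discount} $s_i$. There are $h$ blocks with discounts $u_1,\dots,u_h$ and five blocks with discount $D$. The others have discount $0$ and are called \emph{plain}. So only $m-1$ blocks are not plain. With $\beta_i=M-s_i$, the weights in block $i$ are $w(a)=2\beta_i$ and $w(b)=w(c)=\beta_i$. Let
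\[
\Lambda=(2m-1)M-2D-\tfrac23\sigma,\qquad\text{so that}\qquad (2m-2)M\le\Lambda<(2m-1)M .
\]
We show that a first-stage solution of worst-case deficit at most $\Lambda$ exists if and only if the desired subset exists, and that the subset can be read off from any such solution.

\medskip\noindent\emph{From a first-stage solution to a subset.}
Let $S$ have worst-case deficit at most $\Lambda$. Let $Y$ be the set of blocks in which $S$ contains $b$ or $c$, and let $X$ be the set of the other blocks. The adversary can \emph{jam} a block $i\in Y$ by deleting one of $b,c$ so that the other one lies in $S$. This causes a deficit of $\beta_i$ that no recourse can reduce. The adversary can \emph{open} a block $i\in X$ by deleting $a$. This causes a deficit of $2\beta_i$, and each addition reduces it by $\beta_i$.

Jamming $2m$ blocks leaves a deficit of at least $2m(M-D)$. Opening $2m$ blocks leaves a deficit of at least $4m(M-D)-2mM$. Both numbers exceed $(2m-1)M$. Hence $|X|=|Y|=2m-1$, and both sets contain plain blocks. Let $Y'$ arise from $Y$ by removing two blocks of largest discount. Consider two interdictions of size $2m$.
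\begin{itemize}
\item Open all blocks of $X$ and jam a plain block of $Y$. The deficit is at least $(2m-1)M-2s(X)$.
\item Jam all blocks of $Y'$ and delete all three elements of a plain block of $X$. The deficit is at least $(2m-1)M-s(Y')$.
\end{itemize}
Thus $s(X)\ge D+\sigma/3$ and $s(Y')\ge2D+2\sigma/3$. Since $D>\sigma$, the set $X$ contains at least one block of discount $D$, and $Y'$ contains at least two. So $Y$ contains exactly four such blocks and $X$ exactly one. If $z$ is the sum of the numbers $u_j$ whose blocks lie in $X$, the two inequalities become $z\ge\sigma/3$ and $\sigma-z\ge2\sigma/3$. Hence $z=\sigma/3$.

\medskip\noindent\emph{From a subset to a first-stage solution.}
Let $X$ consist of the blocks of the subset, one block of discount $D$, and enough plain blocks to make $|X|=2m-1$. Let $Y$ consist of the other blocks. Then $s(X)=D+\sigma/3$ and $s(Y)=4D+2\sigma/3$. Let $S$ contain $a$ in the blocks of $X$, and $b$ and $c$ in the blocks of $Y$.

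Fix an interdiction, and let it delete $d_i$ elements of block $i$. A full repair of this block takes $\rho_i$ additions and leaves a deficit of $\delta_i\beta_i$. Up to exchanging $b$ and $c$, the cases with $(\delta_i,\rho_i)\neq(0,0)$ are the following.

\begin{center}
\begin{tabular}{l|ccc|cccc}
\toprule
 & \multicolumn{3}{c|}{$i\in X$} & \multicolumn{4}{c}{$i\in Y$}\\
deleted & $a$ (opened) & $a,b$ & $a,b,c$ & $b$ (jammed) & $a,b$ & $b,c$ & $a,b,c$\\
\midrule
$\delta_i$ & 0 & 1 & 2 & 1 & 1 & 0 & 2\\
$\rho_i$ & 2 & 1 & 0 & 0 & 0 & 1 & 0\\
\bottomrule
\end{tabular}
\end{center}

Call block $i$ \emph{touched} if $d_i\ge1$. Suppose first that $\sum\rho_i\le2m$. We repair all blocks fully. If $\sum\delta_i\le2m-2$, the deficit is at most $(2m-2)M\le\Lambda$, so assume $\sum\delta_i\ge2m-1$. We have $\delta_i=d_i$ for jammed blocks and $\delta_i\le\min\{2,d_i-1\}$ for all other touched blocks. So at most one touched block is not jammed, and at least $2m-3$ blocks are jammed. Moreover, $\sum\delta_i=2m-1$, because $|Y|=2m-1$. The jammed blocks have total discount at least $s(Y)-2D$. Therefore the deficit is at most $(2m-1)M-s(Y)+2D=\Lambda$.

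Suppose now that $\sum\rho_i>2m$. The blocks of $Y$ need at most $m$ additions. We perform these and omit $\sum\rho_i-2m$ of the additions in blocks of $X$, each at a cost of at most $M$. The deficit is then at most $\big(\sum(\delta_i+\rho_i)-2m\big)M$. This is at most $\Lambda$ unless $\sum(\delta_i+\rho_i)\ge4m-1$. Now $\delta_i+\rho_i$ equals $2d_i$ for opened blocks, equals $2d_i-1$ for jammed blocks, and is at most $2d_i-2$ for all other touched blocks. Since $|X|=2m-1$, the only remaining interdictions open all of $X$ and jam one block of $Y$. In this case we fully repair $m$ plain blocks of $X$. The deficit is at most $2(m-1)M-2s(X)+M=\Lambda$.
\end{proof}

Direct sums of copies of $\cP$ are the matchings in disjoint unions of three-edge paths, and also the stable sets in disjoint unions of three-vertex paths. Note that this reduction gives only weak \NP-hardness.

\section{A Single Failure}

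With one failure, the blocks interact only through the recourse budget and one common bound on the regret. This makes the problem tractable.

\begin{theorem}\label{thm:single}
For every fixed $r$, the problem $(1,\ell)$-RP is solvable in polynomial time on direct sums of given blocks of rank at most $r$, even if $\ell$ is part of the input. In particular, it is solvable in polynomial time on $\langle\cN\rangle$ for every fixed $\cN$.
\end{theorem}

Let the blocks have ground sets $E_1,\dots,E_n$. We may assume $\ell\le rn$. An \emph{allocation} is a vector $x\in\{0,\dots,r\}^n$ with $\sum x_i=\ell$. For a first-stage solution $S$, write $S_i=S\cap E_i$. For an interdiction $F$, let $g_i^F(x_i)$ be the largest weight that can be reached in block $i$ from $S_i\setminus F$ with at most $x_i$ additions from $E_i\setminus F$. Set $\Phi_F(x)=\sum_i g^F_i(x_i)$. Then $\val(S)=\min_F\max_x\Phi_F(x)$. The next lemma shows that a bounded set of blocks can absorb all changes of the allocation.

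\begin{lemma}\label{lem:proximity}
For every $S$ there are an allocation $x$ and a set $J$ of at most $2r(2r+1)$ blocks with the following property. For every block $j$ and every $F\subseteq E_j$, some maximizer of $\Phi_F$ agrees with $x$ outside $J+j$.
\end{lemma}
\begin{proof}
Let $x$ maximize $\Phi_\emptyset$. For an integer $d$ with $0<|d|\le r$ and a block $i$ with $0\le x_i+d\le r$, let $\gamma_i(d)=g^\emptyset_i(x_i+d)-g^\emptyset_i(x_i)$. Let $J_d$ consist of $2r+1$ such blocks with largest $\gamma_i(d)$, or of all of them if there are fewer. Let $J$ be the union of the sets $J_d$.

Fix $j$ and $F\subseteq E_j$. Choose a maximizer $y$ of $\Phi_F$ for which $I=\{i\ne j\mid y_i\ne x_i\}$ is smallest, and put $d_i=y_i-x_i$. No non-empty $I'\subseteq I$ satisfies $\sum_{i\in I'}d_i=0$. Otherwise, applying the changes in $I'$ to $x$ would give an allocation, so $\sum_{i\in I'}\gamma_i(d_i)\le0$. Undoing these changes in $y$ would then give a maximizer with a smaller set $I$.

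We have $\sum_{i\in I}d_i=x_j-y_j\in[-r,r]$. Order $I$ as follows. While terms of both signs remain, take a negative term if the current partial sum is non-negative, and a positive term otherwise. Then take the remaining terms. All $|I|+1$ partial sums, including the empty one, lie in $[-r,r]$. They are distinct by the previous paragraph, so $|I|\le2r$.

Suppose that some $i\in I$ is not in $J_{d_i}$. Then $|J_{d_i}|=2r+1$, so there is a block $i'\in J_{d_i}$ outside $I+j$. Moving the change $d_i$ from $i$ to $i'$ does not decrease $\Phi_F$ and preserves $|I|$. Repeating this gives a maximizer with $I\subseteq J$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
For a first-stage solution $S$, an allocation $x$, a set $J$ of blocks and a block $j$, define
\[
\Delta_j=\max_{F\subseteq E_j,\ |F|\le1}\Big(\Phi_\emptyset(x)-\max\{\Phi_F(y)\mid y\text{ is an allocation that agrees with $x$ outside $J+j$}\}\Big).
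\]
Then $\val(S)\ge\Phi_\emptyset(x)-\max_j\Delta_j$, with equality for the $x$ and $J$ of Lemma~\ref{lem:proximity}. The terms of all blocks outside $J+j$ cancel, so $\Delta_j$ depends only on the pairs $(S_i,x_i)$ with $i\in J+j$.

We enumerate all sets $J$ of at most $2r(2r+1)$ blocks and all pairs $(S_i,x_i)$ for $i\in J$. There are $|E|^{O(r^3)}$ choices. For each choice, we compute $\Delta_j$ for $j\in J$, and also for every $j\notin J$ and every possible pair $(S_j,x_j)$. We then try each computed number $\lambda$ that satisfies $\Delta_j\le\lambda$ for all $j\in J$. For each $j\notin J$ we choose a pair with $\Delta_j\le\lambda$, so that $\sum x_i=\ell$ and $\Phi_\emptyset(x)$ is maximum, if such a choice exists. This is done by dynamic programming over the blocks, with the partial sum of the $x_i$ as the state.

We return the solution for which $\Phi_\emptyset(x)-\lambda$ is largest. Every candidate $S$ satisfies $\val(S)\ge\Phi_\emptyset(x)-\lambda$. By Lemma~\ref{lem:proximity}, applied to an optimal solution, the right-hand side reaches the optimum for some choice. For the last statement of the theorem, note that parallel extensions preserve the rank.
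\end{proof}

\section{Robust Matroid with More Failures than Additions}

Finally, we show that Corollary~\ref{cor:dichotomy} does not extend to any pair with $k>\ell\ge1$, unless $\mathsf{P}=\NP$. The idea is to keep the heaviest edge out of the first-stage solution. This pays off only if that edge can stand in for almost every other heavy edge, that is, if it closes a long cycle.

\begin{theorem}\label{thm:graphic}
For every fixed $k>\ell\ge1$, the problem $(k,\ell)$-RP is \NP-hard on graphic matroids with weights in $\{1,2,3\}$.
\end{theorem}
\begin{proof}
We reduce from \textsc{Directed Hamiltonian Cycle}~\cite{Karp} in a weakly connected loopless digraph with $n\ge2$ vertices. Replace each vertex $v$ by a path $P_v$ from $v^-$ to $v^+$ with $3k$ edges, and each arc $(u,v)$ by the edge $u^+v^-$. Call this graph $G_0$. Let $H$ be the set of the $h=3kn$ edges on the paths, and fix $e\in H$. Obtain $G$ by adding $k+1$ new edges in parallel to every edge of $G_0$. The edge $e$ has weight $3$, the other edges of $H$ have weight $2$, and all remaining edges have weight $1$. Thus
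\[
w(T)=|T|+|T\cap H|+|T\cap\{e\}| .
\]
Let $r$ be the size of a spanning tree of $G$. We claim that the digraph is Hamiltonian if and only if some forest $S$ satisfies $\val(S)\ge V$, where $V=(r-k+\ell)+(h-k)+1$.

A Hamiltonian cycle gives a cycle $C\supseteq H$ in $G$. Let $S$ be a spanning tree containing $C-e$, and let $|F|\le k$. Since $G-F$ is connected, every forest in it extends to a spanning tree.
\begin{itemize}
\item If $e\in F$, then $|F\cap S|\le k-1$. We reach a forest with at least $r-k+\ell+1$ edges that contains $H\setminus F$.
\item If $e\notin F$ and $F$ meets $H$, then we can add $e$. We reach a forest with at least $r-k+\ell$ edges that contains $H\setminus F$, including $e$.
\item If $F$ avoids $H$, we reach a forest with at least $r-k+\ell$ edges that contains $H-e$. Here $|H-e|\ge h-k+1$, because $k\ge2$.
\end{itemize}
In each case the weight is at least $V$.

Conversely, let $\val(S)\ge V$. The empty interdiction gives $r+|S\cap H|+\ell+1\ge V$, so $|S\cap H|\ge h-2k\ge k$. Let $F$ be any $k$-element subset of $S\cap H$, and let $T$ be a best second-stage solution. Then $|T|\le|S|-k+\ell$ and $|T\cap H|\le h-k$. So $w(T)\ge V$ forces $|S|=r$ and $e\in T$. As this holds for every such $F$, we have $e\notin S$, and every such $F$ meets the unique cycle $C$ in $S+e$. Hence fewer than $k$ edges of $S\cap H$ lie outside $C$, and $|H\setminus C|<3k$.

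It follows that $C$ contains an edge of every path $P_v$. In particular, $C$ is not a pair of parallel edges, so it corresponds to a cycle of $G_0$. The inner vertices of the paths have degree two in $G_0$, so this cycle contains every $P_v$ entirely. Each of its other edges joins some $u^+$ to some $v^-$. Therefore it yields a directed Hamiltonian cycle.
\end{proof}

The \emph{bounded-regret problem} of~\cite{HMMP} asks for a maximum-weight feasible set $S$ such that, after any single deletion, at most one addition restores a weight of at least $w(S)-\lambda$.

\begin{corollary}
The bounded-regret problem is \NP-hard on graphic matroids, even for $\lambda=0$ and weights in $\{1,2\}$.
\end{corollary}
\begin{proof}
Take the graph $G$ above for $k=2$, and lower the weight of $e$ to $2$. If the digraph is Hamiltonian, the tree $S$ above has weight $r+h-1$. Each of its edges in $H$ can be replaced by $e$, and each other edge by a parallel edge.

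Conversely, let $S$ be a solution for $\lambda=0$ with $w(S)\ge r+h-1$. Each edge of $S\cap H$ must be replaceable by an edge of $H\setminus S$. So $S$ is a spanning tree that omits exactly one edge $e'\in H$, and the cycle in $S+e'$ contains all of $H$. As before, the digraph is Hamiltonian.
\end{proof}

\section{Conclusion and Future Research}

Matroids were known to be the only structures on which a nominal optimum is always robustly optimal under commitment. We have shown that, for $2\le k\le\ell$ and unless $\mathsf{P}=\NP$, they are also the only structures on which the robust problem can be solved efficiently, among classes closed under direct sums and parallel extensions. The tractability of interval scheduling is therefore specific to a single failure.

Two questions remain. First, we do not know whether parallel elements are needed when the budgets are fixed. The basic case is that of direct sums of copies of $\cP$, for which Theorem~\ref{thm:pure} uses growing budgets. Second, for $k>\ell$ our results show hardness for all non-matroid classes with the two closure properties and for graphic matroids, but they do not classify the other classes of matroids. Partition matroids would be a natural place to start.

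\end{document}
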